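\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\slo}{sl}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\Cc}{\mathrm{C}_{\mathrm{c}}^\infty}
\newcommand{\1}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
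\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\normalfont(\roman*)}

\title[An Algebraic Criterion for Null Controllability]{An Algebraic Criterion for Null Controllability of Memoryless Constant-Coefficient Evolutionary Equations from Outside a Compact Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study evolutionary equations in the sense of Picard with constant coefficients, a first-order spatial part and no memory. The control acts on all components outside a compact set with non-empty interior. We show that null-controllability is decided by a single number, the slowness, which is read off from the dispersion relation. The system is null-controllable in some time if and only if the slowness is finite, and in every time if and only if it is zero. For a ball, the minimal time is comparable to the radius times the slowness. Nothing is assumed about the dimension, the type of the system or the multiplicities of its characteristic roots. The main step is an observability inequality for constant-coefficient operators satisfying Petrowsky's condition. As an application, on the whole space every system in our class becomes null-controllable after adding a generic constant drift.
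\end{abstract}
\maketitle

\section{Introduction}

Many linear equations of mathematical physics can be written as evolutionary equations in the sense of Picard \cite{Pic}; see \cite{STW} for an overview. Their well-posedness follows from one positivity condition, regardless of whether the system is hyperbolic, parabolic, elliptic or a mixture of these. Control theory in this framework was initiated by Buchinger and Seifert \cite{BS}. They introduced two notions of null-controllability and rephrased them as range inclusions and, in one case, as an observability inequality for a system running backwards in time. This leaves open which evolutionary equations actually are null-controllable, and whether there is a criterion that, like Picard's, does not refer to the type.

We give such a criterion for homogeneous media without memory. On an open set $\Omega\subseteq\R^d$, consider the $n\times n$ system
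\begin{equation}\label{eq:system}
(\partial_tM_0+M_1+A)U=\1_{\Omega\setminus K}G,\qquad M_0U(0+)=M_0U_0.
\end{equation}
Here, $M_0,M_1$ are constant matrices satisfying Picard's condition, and $M_0$ may be singular. The operator $A$ is any skew-selfadjoint realisation of $\sum_jA_j\partial_j$ with constant Hermitian matrices $A_j$. The uncontrolled set $K\subseteq\Omega$ is compact. Thus, for bounded $\Omega$, the control acts on all components in a neighbourhood of the whole boundary.

The dispersion relation of \eqref{eq:system} is $P(z,\xi)\coloneqq\det(zM_0+M_1+\iu\sum_j\xi_jA_j)=0$. Take a disc of large radius $\rho$ centred on the imaginary axis, and consider the wave vectors $\xi\in\R^d$ having a root $z$ in this disc. The \emph{slowness} $\slo(P)\in[0,\infty]$ measures, in units of $\rho$, how large a ball of such wave vectors can be. Suppose that $K$ contains a ball of radius $R_1>0$ and lies in a ball of radius $R_2$. Our main result says that the minimal time for pointwise null-controllability in the sense of \cite{BS} satisfies
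\begin{equation}\label{eq:main}
c_*R_1\slo(P)\le T_{\min}\le C_*R_2\slo(P),
\end{equation}
where $c_*,C_*>0$ depend only on $n$ and $d$. The values $0$ and $\infty$ are included. A variant covers systems with static modes, such as Maxwell's equations. For $\Omega=\R^d$, we also show that \eqref{eq:system} is null-controllable in finite time once $\partial_t$ is replaced by $\partial_t+v\cdot\nabla$, for all $v$ outside a proper algebraic set.

Earlier results rely on structural assumptions. Littman \cite{Lit} treated classes of hyperbolic and of parabolic equations with constant coefficients and control on the whole boundary; see also \cite{Jon}. An approach to conservative equations via Carleman estimates is given in \cite{Tat}. For coupled heat and wave equations we refer to \cite{LZ,AT}. Closest to our aim is the work of Beauchard, Koenig and Le Balc'h \cite{BKL}, who found the exact minimal time for constant-coefficient parabolic-transport systems on the one-dimensional torus; see \cite{Oli} for a recent abstract form of its compactness step. As in \cite{LZ}, their proof splits the high-frequency spectrum into a hyperbolic and a parabolic part. That a drift, or a moving control, can restore null-controllability was shown for particular equations in \cite{MRR,CRZ}. Compared with \cite{BKL}, we lose the exact constant but allow any dimension and need no splitting.

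In several dimensions there is in general no splitting. Damping rates of all sizes between $0$ and $|\xi|^2$ can occur, as for sound in a medium conducting heat in one direction only (Example~\ref{ex:sound}). This includes the rate $|\xi|$ of the half-heat equation, which is not null-controllable \cite{Koe}. Our key observation is a parity argument: for a polynomial dispersion relation, this critical behaviour can prevail only on a bounded number of scales around each wave vector. We turn this into a weight in time and wave vector for which a maximum principle holds. The allotment of time to damping rates is in the spirit of Lebeau and Robbiano \cite{LR}, and the use of propagation of smallness in that of \cite{Kov,AE}. Conditions on characteristic roots over balls of wave vectors appear, for other purposes, in \cite[Sections 11.3 and 12.8]{Hor}.

The paper is organised as follows. Section~\ref{sec:prelim} fixes the setting and collects some tools. In Section~\ref{sec:obs}, we introduce the slowness and prove the observability inequality. Section~\ref{sec:control} contains the criterion, the result on drifts, and examples.

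\section{Preliminaries}\label{sec:prelim}

Inner products are linear in the second argument. We write $B_r(x)$ for closed balls in $\R^d$, and $B_r\coloneqq B_r(0)$. The unitary Fourier transformation is denoted by a hat in space and by $\FF$ in time, and $D\coloneqq-\iu\nabla$. Positive constants $c,C$ may change from line to line and \emph{depend only on $n$ and $d$}. Constants $c',C'$ may also depend on the other fixed data.

\subsection{Evolutionary Equations}\label{sec:setting}

Let $\Omega\subseteq\R^d$ be open and $\HH\coloneqq\Lt(\Omega)^n$. Let $A_1,\dots,A_d\in\C^{n\times n}$ be Hermitian and put $\mathsf A(\xi)\coloneqq\sum_j\xi_jA_j$. Let $A$ be a skew-selfadjoint operator in $\HH$ extending $\sum_jA_j\partial_j$ on $\Cc(\Omega)^n$. Finally, let $M_0,M_1\in\C^{n\times n}$ and $\nu>0$ satisfy
\begin{equation}\label{eq:picard}
M_0=M_0^*\ge0,\qquad \nu M_0+\Real M_1>0.
\end{equation}
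We write $\Lt_\nu$ for the $\Lt$-space with weight $\e^{-2\nu t}$. For $U_0\in\dom(A)$ and $F\in\Lt_\nu([0,\infty),\HH)$, the initial value problem with right-hand side $F$ has a solution $U\in\Lt_\nu([0,\infty),\HH)$, and $M_0U$ is continuous on $(0,\infty)$ with values in $\dom(A)'$; see \cite[Theorem 9.4.3]{STW} and \cite[Theorem 4.7]{BS}. Extended by zero, $U$ satisfies
\begin{equation}\label{eq:weak}
\partial_t\langle v,M_0U\rangle+\langle(M_1^*-A)v,U\rangle=\langle v,F\rangle+\langle v,M_0U_0\rangle\delta_0\qquad(v\in\dom(A))
\end{equation}
in $\mathcal D'(\R)$. This identity determines $U$ in $\Lt_\nu$, by the Fourier--Laplace transformation and the surjectivity of $\overline zM_0+M_1^*-A$ for $\Real z=\nu$.

Since $A=-A^*$, the operator $A$ acts as $\sum_jA_j\partial_j$ in the sense of distributions. For $\chi\in\Cc(\Omega)$ and $v\in\dom(A)$, mollification therefore gives
\begin{equation}\label{eq:commutator}
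\chi v\in\dom(A),\qquad A(\chi v)=\chi Av+\mathsf A(\nabla\chi)v.
\end{equation}

We put
\[
L(z,\xi)\coloneqq zM_0+M_1+\iu\mathsf A(\xi),\qquad P(z,\xi)\coloneqq\det L(z,\xi).
\]

\begin{definition}
A polynomial $Q$ on $\C\times\C^d$ is a \emph{Petrowsky polynomial} if, for some $\nu'\in\R$, it has no zeros with $\Real z\ge\nu'$ and $\xi\in\R^d$. A \emph{$Q$-solution} on an interval $I$ is a function $y\in\Lt(I\times\R^d)$ with $Q(\partial_t,D)y=0$, that is, $Q(\partial_t,\xi)\hat y(\cdot,\xi)=0$ for almost all $\xi$.
\end{definition}

By \eqref{eq:picard}, $P$ and all its factors are Petrowsky polynomials of total degree at most $n$.

\subsection{Control Theory}

Let $K\subseteq\Omega$ be compact.

\begin{definition}
Let $p$ be a monic polynomial in one variable and $T>0$. We call \eqref{eq:system} \emph{$p$-controllable in time $T$} if for every $U_0\in\dom(A)$ there is $G\in\Lt_\nu([0,\infty),\HH)$ such that $p(\partial_t)U=0$ on $(T,\infty)$. For $p=1$, we say \emph{null-controllable}.
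\end{definition}

\begin{remark}
The case $p=1$ is equivalent to the pointwise null-controllability of \cite[Section 4.3]{BS}, which asks for $M_0U(T)=0$. One implication follows from continuity. Conversely, if $M_0U(T)=0$, then $\1_{[0,T]}U$ satisfies \eqref{eq:weak} with the control $\1_{[0,T]}G$. For $p\neq1$, the control may remain active after time $T$.
\end{remark}

\subsection{Polynomials and Entire Functions}

All norms on the space of polynomials of degree at most $N$ are equivalent. In particular, the supremum or the integral of $|f|$ over a unit ball controls the coefficients of $f$, and hence $f$ and $\nabla f$ on any fixed bounded complex set. Moreover,
\begin{equation}\label{eq:doubling}
\sup\nolimits_{B_\tau}|f|\ge c_{N,d}\,\tau^N\sup\nolimits_{B_1}|f|\qquad(0<\tau\le1).
\end{equation}
The norms of the translates of a fixed $f\ne0$ are bounded below, since translation preserves the coefficients of top order.

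A \emph{cut-off of order $k\ge1$} for a ball of radius $s$ is a smooth function $0\le\chi\le1$, supported in the interior of the ball and equal to $1$ on the concentric ball of radius $s/2$, with $|\partial^\beta\chi|\le(Ck/s)^{|\beta|}$ for $|\beta|\le k$. These functions go back to Ehrenpreis; see \cite[Theorem 1.4.2]{Hor}.

\begin{lemma}\label{lem:filter}
Let $\rho>0$ and let $J$ be an interval of length $2s$. There is a cut-off $\chi$ for $J$ with the following property. Suppose that $f\in\Lt(J)$ solves $\prod_{j=1}^m(\partial_t-w_j)f=0$ with $m\le n$, and that $Z\subseteq\R$ is closed with $|\iu\lambda-w_j|\ge\rho/4$ for all $\lambda\in Z$ and all $j$. Then
\[
\|\FF(\chi f)\|_{\Lt(Z)}\le C\e^{-c\rho s}\|f\|_{\Lt(J)}.
\]
\end{lemma}

\begin{proof}
Let $k\coloneqq\lfloor c\rho s\rfloor$. We may assume $k\ge1$, and take $\chi$ of order $nk$. For $\lambda\in Z$, the function $f_\lambda\coloneqq\e^{-\iu\lambda t}f$ satisfies $f_\lambda=g_\lambda(\partial_t)^kf_\lambda$, where
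\[
g_\lambda(X)\coloneqq1-\prod_j\Bigl(1-\frac X{w_j-\iu\lambda}\Bigr).
\]
The coefficients of $g_\lambda$ are dominated by those of $g(X)\coloneqq(1+4X/\rho)^n-1$. Write $g^k=\sum_l\gamma_lX^l$. Integration by parts gives $|\FF(\chi f)|\le\sum_l\gamma_l|\FF(\chi^{(l)}f)|$ on $Z$. By Plancherel's theorem, the norm in question is at most $g(Cnk/s)^k\|f\|$. If $c$ is small, then $g(Cnk/s)\le1/\e$.
\end{proof}

\begin{lemma}\label{lem:smallness}
Let $\Phi$ be an entire function on $\C^d$ with values in a Hilbert space, let $\xi_0\in\R^d$, and let $\|\Phi(\zeta)\|\le S$ for $|\zeta-\xi_0|\le4r$. Suppose that the quadratic mean of $\|\Phi\|$ over some ball of radius $\varepsilon r$ in $B_{2r}(\xi_0)$ is at most $\eta S$. Then $\|\Phi(\xi_0)\|\le(2\eta)^\vartheta S$, where $\vartheta>0$ depends only on $d$ and $\varepsilon$.
\end{lemma}

\begin{proof}
We may assume $2\eta<1$. On at least three quarters of the small ball we have $\|\Phi\|\le2\eta S$. Polar coordinates yield a unit vector $\theta\in\R^d$ such that
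\[
v(w)\coloneqq\log\bigl(\|\Phi(\xi_0+rw\theta)\|/S\bigr)\le\log2\eta
\]
on a closed subset of $[0,2]$ whose length is bounded below in terms of $d$ and $\varepsilon$. The function $v$ is subharmonic and non-positive for $|w|\le4$. In the upper half of this disc, the harmonic measure of that subset is bounded below on the arc $\{|w|=1,\ \Imag w\ge1/2\}$. So $v$ is at most a fixed positive multiple of $\log2\eta$ on the arc. Now estimate $v(0)$ by the mean of $v$ over the unit circle.
\end{proof}

\section{Observability from Outside a Ball}\label{sec:obs}

In this section, $Q$ is an arbitrary Petrowsky polynomial of total degree at most $n$.

\subsection{The Slowness}

\begin{definition}
For $\lambda\in\R$ and $\rho>0$, let
\[
\Sigma(\lambda,\rho)\coloneqq\{\xi\in\R^d\mid Q(z,\xi)=0\text{ for some }z\text{ with }|z-\iu\lambda|\le\rho\}.
\]
Let $r_Q(\rho)\in[0,\infty]$ be the supremum of the radii of all balls contained in one of the sets $\Sigma(\lambda,\rho)$, $\lambda\in\R$. The \emph{slowness} of $Q$ is
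\[
\slo(Q)\coloneqq\limsup_{\rho\to\infty}\frac{r_Q(\rho)}\rho.
\]
\end{definition}

\begin{remark}\label{rem:scaling}
For the transport equation, $\slo(z+\iu v\cdot\xi)=1/|v|$. The slowness is unchanged if $z$ is shifted, or if $Q$ is replaced by the polynomial $\overline Q$ with conjugate coefficients. For $\tau,\tau'>0$, the polynomial $Q(z/\tau,\xi/\tau')$ has slowness $\slo(Q)\tau'/\tau$. By the Tarski--Seidenberg theorem, $\slo(Q)<\infty$ and $\slo(Q)=0$ are semi-algebraic conditions on the coefficients of $Q$.
\end{remark}

Positive slowness produces clusters of roots which move slowly with $\xi$. All our negative results come from these clusters.

\begin{lemma}\label{lem:cluster}
Let $\widetilde Q\neq0$ be a polynomial multiple of $Q$ of degree at most $n$, let $0<\sigma<\slo(Q)$ and $R>0$. For large $\rho$, put $r\coloneqq c\sigma\rho$. There are $\lambda\in\R$, $\xi_*\in\R^d$, a circle $\gamma$ about $\iu\lambda$ of radius at most $3\rho$, and a cut-off $\psi$ for $B_r(\xi_*)$ such that, with $\mathcal B\coloneqq\{\zeta\in\C^d\mid|\zeta-\xi_*|\le2r\}$ and constants independent of $\rho$:
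\begin{enumerate}
\item $|\lambda|+|\xi_*|\le\rho^{C'}$, and $|\widetilde Q|\ge c'$ on $\gamma\times\mathcal B$.
\item The number $k$ of roots of $Q(\cdot,\zeta)$ inside $\gamma$ is positive and independent of $\zeta\in\mathcal B$.
\item If $g$ is holomorphic near $\mathcal B$, then $\|\widehat{\psi g}\|_{\Lt(\R^d\setminus B_{R/2})}\le Cr^{d/2}\e^{-crR}\sup_{\mathcal B}|g|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of $(\rho,\lambda,\xi_0)$ with $B_{\sigma\rho}(\xi_0)\subseteq\Sigma(\lambda,\rho)$ is semi-algebraic, and $\rho$ is unbounded on it. Semi-algebraic functions grow at most polynomially \cite[Appendix A.2]{Hor}. So for every large $\rho$ this set contains a point with $|\lambda|+|\xi_0|\le\rho^{C'}$.

Let $f(w,\eta)\coloneqq\widetilde Q(\iu\lambda+\rho w,\xi_0+\sigma\rho\eta)$. The maximum $S$ of $|f|$ on $\{|w|\le1\}\times B_1$ is at least $c'$; let it be attained at $(w_*,\eta_*)$. Choose $\tau\in[2,3]$ at distance at least $1/(2n)$ from the moduli of all roots of $f(\cdot,\eta_*)$. Comparing linear factors gives $|f(w,\eta_*)|\ge cS$ for $|w|=\tau$. Since $|\nabla f|\le CS$, such a bound persists for complex $\eta$ with $|\eta-\eta_*|\le2c$, if $c$ is small. This gives (i) with $\xi_*\coloneqq\xi_0+\sigma\rho\eta_*$ and $\gamma$ of radius $\tau\rho$. As $\xi_*\in\Sigma(\lambda,\rho)$, the argument principle gives (ii).

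If $\psi$ has order $l$, Cauchy's estimates yield $|\partial_j^l(\psi g)|\le(Cl/r)^l\sup_{\mathcal B}|g|$ for all $j$. By Plancherel's theorem, the norm in (iii) is at most $Cr^{d/2}(Cl/(rR))^l\sup_{\mathcal B}|g|$. Take $l\coloneqq\lfloor crR\rfloor$ with $c$ small.
\end{proof}

\subsection{The Parity Argument}

Up to and including Lemma~\ref{lem:max}, we assume that $Q$ has degree $m\ge1$ in $z$, with leading coefficient $q(\xi)$, and that for some $\rho_0\ge1$
\begin{equation}\label{eq:normal}
Q(z,\xi)\ne0\quad(\Real z\ge0,\ \xi\in\R^d),\qquad r_Q(\rho)<\rho\quad(\rho\ge\rho_0).
\end{equation}
Note that $\rho_0$ may be increased freely. We put $N\coloneqq2n^2$.

\begin{lemma}\label{lem:parity}
There are non-zero real polynomials $\Pi_0(\mu,\xi)$ and $\Pi_1(\mu,\xi)$ of degree at most $N$, even and odd in $\mu$ respectively, whose coefficients with respect to $\mu$ are non-negative on $\R^d$ and which have the following property. If $\xi\in\R^d$, $q(\xi)\neq0$ and $Q(\cdot,\xi)$ has a root with $\rho/4\le|\Real z|\le2\rho$, then
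\[
4^{-N}\le\Pi_0(\rho,\xi)/\Pi_1(\rho,\xi)\le4^N.
\]
\end{lemma}

\begin{proof}
Let $\Pi(\mu,\xi)$ be the resultant of $Q(w,\xi)$ and $\overline Q(\mu-w,\xi)$ with respect to $w$. For real $\xi$ with $q(\xi)\ne0$, and with $z_1,\dots,z_m$ the roots of $Q(\cdot,\xi)$,
\[
\Pi(\mu,\xi)=|q(\xi)|^{2m}\prod_{j,k=1}^m(\mu-z_j-\overline{z_k}).
\]
The roots of $\Pi(\cdot,\xi)$ lie in the open left half-plane, and the non-real ones come in conjugate pairs. Hence all its coefficients are positive. Let $\Pi_0$ and $\Pi_1$ be the even and the odd part of $\Pi$.

For a root $z$ as in the statement we have $\Pi(2\Real z,\xi)=0$. So $\Pi_0$ and $\Pi_1$ agree at $\mu\coloneqq2|\Real z|\in[\rho/2,4\rho]$. Both quotients $\Pi_i(\mu,\xi)/\Pi_i(\rho,\xi)$ lie between $1$ and $(\mu/\rho)^N$, which proves the claim.
\end{proof}

The next lemma is the core of the argument. By \eqref{eq:normal}, roots with damping rate about $\rho$ can be avoided by moving $\xi$ a distance $C\rho$. We show that a much smaller distance suffices for most $\rho$.

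\begin{lemma}\label{lem:gaps}
There are $C_1,C_2\ge2$ and $\varepsilon\in(0,1/4]$, depending only on $n$ and $d$, such that for every $\kappa\ge C_1$ there is a locally Lipschitz function $b\colon[\rho_0,\infty)\times\R^d\to(0,1]$ with the following properties.
\begin{enumerate}
\item $b^2\ge\rho_0/\rho$, $\ |\partial_\rho\log b|\le1/(2\rho)$ and $|\nabla_\xi\log b|\le1/(2\kappa\rho)$.
\item $\int_{\rho_0}^\infty b(\rho,\xi)\dd\rho/\rho\le C_2\log\kappa$ for all $\xi$.
\item Let $\rho\ge\rho_0$, $\xi_0\in\R^d$, $r\coloneqq C_1\rho\,b(\rho,\xi_0)^2$, and let $z_0\in\C$ satisfy $|\Real z_0|=\rho-\rho_0$. Then there is $\xi_*\in B_{3r/2}(\xi_0)$ such that $Q(z,\xi)\ne0$ whenever $|z-z_0|\le\rho/4$, $\xi\in B_{2\varepsilon r}(\xi_*)$ and $q(\xi)\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the positive functions
\[
a_i(\rho,\xi)\coloneqq\int_{B_1}\Pi_i(\rho,\xi+\kappa\rho\eta)\dd\eta\quad(i=0,1),\qquad\beta\coloneqq\min\Bigl\{\frac{a_0}{a_1},\frac{a_1}{a_0}\Bigr\}.
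\]
The polynomial $g(\tau,\eta)\coloneqq\Pi_i(\tau\rho,\xi+\kappa\rho\eta)$ satisfies $0\le g(\tau,\eta)\le g(1,\eta)$ for $\tau\in[0,1]$. Its coefficients are therefore bounded by $Ca_i(\rho,\xi)$. The same then holds for the polynomial
\[
(\tau,\eta')\mapsto a_i(\tau\rho,\xi+\kappa\rho\eta')=\int_{B_1}g(\tau,\eta'+\tau\eta)\dd\eta.
\]
Writing $a_i(\rho,\xi)=\sum_ka_{ik}(\xi)\rho^k$, we conclude that
\begin{equation}\label{eq:averages}
\rho|\partial_\rho a_i|+\kappa\rho|\nabla_\xi a_i|\le Ca_i,\qquad ca_i\le\max_k|a_{ik}(\xi)|\rho^k\le Ca_i.
\end{equation}

The substitution $\eta\mapsto-\eta$ shows that $a_0$ is even and $a_1$ is odd in $\rho$. By \eqref{eq:averages}, the quotient $a_0/a_1$ is thus at each $\rho$ comparable to one of the monomials $|a_{0k}/a_{1l}|\rho^{k-l}$ with $k-l$ odd, and in particular with $k\neq l$. So for each $\xi$ there are at most $C$ numbers $\rho_1,\rho_2,\ldots>0$ with
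\begin{equation}\label{eq:scales}
\beta(\rho,\xi)\le C\max_{j\ge1}\min\{\rho/\rho_j,\rho_j/\rho\}\qquad(\rho>0).
\end{equation}
Put
\[
b\coloneqq\min\bigl\{1,\max\{(\kappa^N\beta)^\theta,(\rho_0/\rho)^{1/2}\}\bigr\}.
\]
By \eqref{eq:averages}, (i) holds if $\theta=\theta(n,d)\le1/(2N)$ is small enough. Statement (ii) follows from \eqref{eq:scales} and $\int_\R\min\{1,(C\kappa^N\e^{-|u|})^\theta\}\dd u\le C\log\kappa$.

For (iii), all functions are evaluated at $(\rho,\xi_0)$. First, let $b^2<1/2$. Then $\rho>2\rho_0$, so $|z-z_0|\le\rho/4$ implies $\rho/4\le|\Real z|\le2\rho$. Moreover, $\beta\le(b^2/\kappa)^N$ and $r\le\kappa\rho$. Suppose $a_1=\beta a_0$; the other case is symmetric. By \eqref{eq:doubling},
\[
\max_{B_r(\xi_0)}\Pi_0(\rho,\cdot)\ge c\Bigl(\frac r{\kappa\rho}\Bigr)^Na_0\ge cC_1^Na_1\ge cC_1^N\max_{B_{2r}(\xi_0)}\Pi_1(\rho,\cdot),
\]
with $c$ independent of $C_1$. Let the maximum on the left be attained at $\xi_*$. For small $\varepsilon$, the function $\Pi_0(\rho,\cdot)$ is at least half this maximum on $B_{2\varepsilon r}(\xi_*)$. For large $C_1$ we obtain $\Pi_0>4^N\Pi_1$ there, and Lemma~\ref{lem:parity} excludes the roots in question.

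Now let $b^2\ge1/2$, so that $r\ge C_1\rho/2$. Put $\lambda\coloneqq\Imag z_0$ and $f(w,\eta)\coloneqq Q(\iu\lambda+c_1rw,\xi_0+r\eta)$. Let the maximum $S$ of $|f|$ on $\{|w|\le1\}\times B_1$ be attained at $(w_0,\eta_0)$. On $\{|w|\le1\}\times B_2$ we have $|\nabla f|\le CS$ with $C$ independent of $c_1$. So we can fix $c_1=c_1(n,d)\le1/2$ such that $|f(w_0,\cdot)|\ge S/2$ on $B_{c_1}(\eta_0)$.

If $C_1$ is large, then $c_1r\ge\rho_0$. By \eqref{eq:normal}, there is then $\eta_*\in B_{c_1}(\eta_0)$ such that $f(\cdot,\eta_*)$ has no root in the closed unit disc. Consequently,
\[
|f(0,\eta_*)|\ge2^{-n}|f(w_0,\eta_*)|\ge2^{-n-1}S.
\]
Hence $f(w,\eta)\neq0$ for $|w|,|\eta-\eta_*|\le c_2$, with some $c_2=c_2(n,d)$. It remains to take $\xi_*\coloneqq\xi_0+r\eta_*$, $2\varepsilon\le c_2$, and $C_1$ so large that $c_1c_2r\ge2\rho$.
\end{proof}

\subsection{The Weight}

Let $\alpha\ge12$ be a parameter with $\kappa\coloneqq\alpha^3\ge C_1$, and let $b$ be as in Lemma~\ref{lem:gaps}. The constants $c,C$ below depend neither on $\alpha$ nor on $\rho_0$. Put
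\[
T_*\coloneqq2C_2\alpha^2\log\kappa,\qquad I\coloneqq(0,2T_*),\qquad\Theta(\rho,\xi)\coloneqq\alpha^2\int_\rho^\infty b(\rho',\xi)\frac{\mathrm d\rho'}{\rho'}\le\frac{T_*}2.
\]
For $0<t\le T_*$, define
\[
\varrho(t,\xi)\coloneqq\min\{\rho\ge\rho_0\mid\Theta(\rho,\xi)\le t\},\qquad h(t,\xi)\coloneqq\int_t^{T_*}(\varrho(t',\xi)-\rho_0)\dd t',
\]
and extend both functions to $I$ by even reflection at $T_*$. Then $h\ge0$, and $h=0$ for $T_*/2\le t\le3T_*/2$. A change of variables gives
\begin{equation}\label{eq:h}
h(t,\xi)=\alpha^2\int_{\rho_0}^{\varrho(t,\xi)}\Bigl(1-\frac{\rho_0}{\rho'}\Bigr)b(\rho',\xi)\dd\rho'.
\end{equation}
To a point $(t_0,\xi_0)\in I\times\R^d$ we attach
\begin{equation}\label{eq:local}
\rho\coloneqq\varrho(t_0,\xi_0),\quad b_0\coloneqq b(\rho,\xi_0),\quad r\coloneqq C_1\rho b_0^2,\quad s\coloneqq\alpha b_0,\quad J\coloneqq[t_0-s,t_0+s],
\end{equation}
as well as the tangent $\ell(t)\coloneqq h(t_0,\xi_0)+\mu(t-t_0)$ of $h(\cdot,\xi_0)$ at $t_0$. Its slope satisfies $|\mu|=\rho-\rho_0$.

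\begin{lemma}\label{lem:weight}
In this notation, the following statements hold.
\begin{enumerate}
\item $J\subseteq I$, and $s$ is a $\frac12$-Lipschitz function of $t_0$.
\item On $J$, we have $|h(\cdot,\xi_0)-\ell|\le2\rho b_0$ and $\ell\ge\rho s-8\alpha\rho_0$.
\item The function $\omega(x)\coloneqq\sup\{h(t,\xi)-h(t,\xi_0)\mid t\in J,\ \xi\in B_x(\xi_0)\}$ satisfies
\[
r\int_r^\infty\frac{\omega(x)}{x^2}\dd x\le C\rho b_0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gaps}(i), multiplying the first argument of $b$ by $\tau\ge1$ changes $b$ at most by the factor $\tau^{\pm1/2}$. We use this throughout.

(i) The distance from $t_0$ to $\partial I$ is at least $\Theta(\rho,\xi_0)\ge2\alpha^2b_0>s$. From $|\partial_t\varrho|\le\varrho/(\alpha^2b(\varrho,\xi_0))$ we see that $t\mapsto b(\varrho(t,\xi_0),\xi_0)$ has Lipschitz constant at most $1/(2\alpha^2)$.

(ii) On $J$, these estimates give $b(\varrho,\xi_0)\ge b_0/2$ and then $\varrho\le\e^{2/\alpha}\rho\le2\rho$. Thus $|\partial_t^2h|\le4\rho/(\alpha^2b_0)$, which yields the first claim. Next, $\ell\ge h(t_0,\xi_0)-\rho s$ on $J$. If $\rho\le4\rho_0$, the second claim follows from $\rho s\le4\alpha\rho_0$. Otherwise, restricting the integral in \eqref{eq:h} to $[\rho/2,\rho]$ gives $h(t_0,\xi_0)\ge\alpha^2\rho b_0/6\ge2\rho s$.

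(iii) Lemma~\ref{lem:gaps}(i) implies, for almost all $(\rho',\xi)$,
\[
|\nabla_\xi\Theta(\rho',\xi)|\le\frac{\alpha^2b(\rho',\xi)}{\kappa\rho'}=-\frac1\kappa\partial_\rho\Theta(\rho',\xi).
\]
Hence $\varrho$ is $1/\kappa$-Lipschitz in $\xi$, and $\omega(x)\le T_*x/\kappa$. If $x\ge\kappa\rho$, $t\in J$ and $\xi\in B_x(\xi_0)$, then $\varrho(t,\xi)\le3x/\kappa$. In this case \eqref{eq:h} and Lemma~\ref{lem:gaps}(i) give
\[
h(t,\xi)\le6\alpha^2\frac x\kappa\,b\Bigl(\frac{3x}\kappa,\xi\Bigr)\le C\alpha^2\frac x\kappa\,b\Bigl(\frac x\kappa,\xi_0\Bigr).
\]
We split the integral at $\kappa\rho$ and use $T_*\log\kappa\le C\kappa$ to obtain
\[
\int_r^\infty\frac{\omega(x)}{x^2}\dd x\le\frac{T_*}\kappa\log\frac\kappa{b_0^2}+\frac C\kappa\Theta(\rho,\xi_0)\le\frac C{b_0}.\qedhere
\]
\end{proof}

\subsection{The Observability Inequality}

In the next proof, each loss is at most $\e^{C\rho b_0}$, while Lemma~\ref{lem:filter} gains $\e^{-c\alpha\rho b_0}$.

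\begin{lemma}\label{lem:max}
One can fix $\alpha$, and hence $T_*$, depending only on $n$ and $d$ such that the following holds for all sufficiently large $\rho_0$. If $u\in\Lt(I\times\R^d)$ vanishes outside $I\times B_1$ and $y$ is a $Q$-solution on $I$, then
\[
\Lambda\coloneqq\sup_{\xi\in\R^d}\|\e^{-h(\cdot,\xi)}\hat u(\cdot,\xi)\|_{\Lt(I)}\le\e^{8\alpha\rho_0}\|u-y\|_{\Lt(I\times\R^d)}.
\]
\end{lemma}

\begin{proof}
The function $\zeta\mapsto\hat u(\cdot,\zeta)\in\Lt(I)$ is entire and bounded by $C'\e^{|\Imag\zeta|}$. In particular, $\Lambda<\infty$. Suppose that the inequality fails. Fix $(t_0,\xi_0)$, use the notation \eqref{eq:local}, and consider the $\Lt(J)$-valued functions
\[
\Phi(\zeta)\coloneqq\e^{-\ell}\hat u(\cdot,\zeta)|_J,\qquad f(\xi)\coloneqq\e^{-\ell}\hat y(\cdot,\xi)|_J.
\]
Lemma~\ref{lem:weight}(ii) and our assumption give
\begin{equation}\label{eq:error}
\int_{\R^d}\|\Phi(\xi)-f(\xi)\|^2\dd\xi\le\e^{-2\rho s}\Lambda^2.
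\end{equation}

We first bound $\Phi$ at complex points. For real $\xi$, we have $\|\Phi(\xi)\|\le\Lambda\exp(2\rho b_0+\omega(|\xi-\xi_0|))$. Let $\zeta=\xi+\iu\eta$ with $|\zeta-\xi_0|\le4r$. The function $w\mapsto\e^{\iu|\eta|w}\Phi(\xi+w\eta)$ is bounded on the upper half-plane. The Poisson inequality for the logarithm of its norm at $w=\iu$ gives
\[
\log\frac{\|\Phi(\zeta)\|}\Lambda\le4r+2\rho b_0+\frac1\pi\int_\R\frac{\omega(4r(1+|w|))}{1+w^2}\dd w.
\]
By Lemma~\ref{lem:weight}(iii), it follows that
\begin{equation}\label{eq:complex}
\|\Phi(\zeta)\|\le S\coloneqq\Lambda\e^{C\rho b_0}\qquad(|\zeta-\xi_0|\le4r).
\end{equation}

Next, take an $\varepsilon r$-net in $B_{3r/2}(\xi_0)$ with at most $C$ points, and let $B^j\subseteq B_{2r}(\xi_0)$ be the balls of radius $\varepsilon r$ about them. Their volume is at least $c$, since $r\ge\rho_0\ge1$. Let $Z_j$ be the closed set of $\lambda\in\R$ for which $\mu+\iu\lambda$ has distance at least $\rho/4$ from all roots of $Q(\cdot,\xi)$, for all $\xi\in B^j$ with $q(\xi)\neq0$. By Lemma~\ref{lem:gaps}(iii), the sets $Z_j$ cover $\R$.

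Let $\chi$ be the cut-off from Lemma~\ref{lem:filter} and put
\[
\Phi_j(\zeta)\coloneqq\FF(\chi\Phi(\zeta))|_{Z_j}\in\Lt(Z_j).
\]
Since $Q(\partial_t+\mu,\xi)f(\xi)=0$, that lemma and \eqref{eq:complex} yield, for almost all $\xi\in B^j$,
\[
\|\Phi_j(\xi)\|\le C\e^{-c\rho s}S+C\|\Phi(\xi)-f(\xi)\|.
\]
By \eqref{eq:error}, the quadratic mean of $\|\Phi_j\|$ over $B^j$ is at most $C\e^{-c\rho s}S$. Also $\Phi_j$ obeys \eqref{eq:complex}. We apply Lemma~\ref{lem:smallness} and sum over $j$ to get $\|\chi\Phi(\xi_0)\|\le C\e^{-c\rho s}S$. With Lemma~\ref{lem:weight}(ii), this becomes
\[
\int_{|t-t_0|\le s/2}\e^{-2h(t,\xi_0)}|\hat u(t,\xi_0)|^2\dd t\le C\Lambda^2\e^{(C-c\alpha)\rho b_0}.
\]
We now fix $\alpha$ such that $C-c\alpha\le-1$. As $\e^{-\rho b_0}\le1/(\rho b_0)\le b_0/\rho_0$, the right-hand side is at most $C\Lambda^2s/\rho_0$.

Finally, divide by $s=s(t_0)$ and integrate over $t_0\in I$. By Lemma~\ref{lem:weight}(i), $|t_0-t|\le s(t)/4$ implies $t_0\in I$ and $s(t)/2\le s(t_0)\le2s(t)$. So every $t\in I$ receives weight at least $1/4$. Taking the supremum over $\xi_0$, we arrive at $\Lambda^2\le CT_*\Lambda^2/\rho_0$. Since $0<\Lambda<\infty$, this is a contradiction for $\rho_0>CT_*$.
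\end{proof}

\begin{theorem}\label{thm:obs}
There are $c_*,C_*>0$, depending only on $n$ and $d$, with the following property. Let $Q$ be a Petrowsky polynomial of degree at most $n$, let $R,T>0$, and consider the inequality
\begin{equation}\label{eq:obs}
\|y\|_{\Lt((T/4,3T/4)\times\R^d)}\le C'\|y\|_{\Lt((0,T)\times(\R^d\setminus B_R))}
\end{equation}
for all $Q$-solutions $y$ on $(0,T)$.
\begin{enumerate}
\item If $T>C_*R\slo(Q)$, then \eqref{eq:obs} holds for some $C'$.
\item If $T<c_*R\slo(Q)$, then \eqref{eq:obs} holds for no $C'$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $Q$ does not depend on $z$, then $y=0$. Otherwise, let $C_*\coloneqq4T_*$. We rescale $t$ and $x$ such that $T=2T_*$ and $R=1/2$. By Remark~\ref{rem:scaling}, then $\slo(Q)<1$. After multiplying $y$ by an exponential in $t$, we may assume \eqref{eq:normal}.

Let $\phi\in\Cc(\R^d)$ be supported in $B_{1/2}$ with $\int\phi=1$. Put $\phi_\eta(x)\coloneqq\e^{\iu x\cdot\eta}\phi(x)$, $y_0\coloneqq\1_{B_{1/2}}y$ and $y_1\coloneqq y-y_0$. We apply Lemma~\ref{lem:max} to $u\coloneqq\phi_\eta*y_0$ and the $Q$-solution $\phi_\eta*y$, and evaluate at $\xi=\eta$. This gives
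\[
\|\hat y_0(\cdot,\eta)\|^2_{\Lt(T/4,3T/4)}\le C'\int_{\R^d}|\hat\phi(\xi-\eta)|^2\,\|\hat y_1(\cdot,\xi)\|^2_{\Lt(0,T)}\dd\xi.
\]
Integration over $\eta\in\R^d$ proves \eqref{eq:obs}.

(ii) Choose $\sigma<\slo(Q)$ with $T<c_*R\sigma$ and apply Lemma~\ref{lem:cluster} with $\widetilde Q=Q$. Define a $Q$-solution by
\[
\hat y(t,\xi)\coloneqq\psi(\xi)\sum_{j=1}^k\e^{(t-T/2)z_j(\xi)},
\]
where $z_j(\xi)$ are the roots inside $\gamma$. By the residue theorem, the sum is holomorphic near $\mathcal B$, and it is bounded there by $n\e^{3\rho T}$. So the norm on the right of \eqref{eq:obs} is at most $\rho^{C'}\e^{3\rho T-c\sigma\rho R}$. For $|t-T/2|\le c/\rho$ the sum has modulus at least $1/2$, so the left-hand side is at least $c'\rho^{-1/2}$. If $c_*$ is small, \eqref{eq:obs} fails as $\rho\to\infty$.
\end{proof}

\section{Null-Controllability for Evolutionary Equations}\label{sec:control}

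We return to the setting of Section~\ref{sec:setting}, with $K\subseteq\Omega$ compact.

\subsection{The Criterion}

In the following theorem, the two natural choices are $p=1$ and the monic factor of $P$ of highest degree that depends on $z$ alone.

\begin{theorem}\label{thm:main}
There are $c_*,C_*>0$, depending only on $n$ and $d$, with the following property. Write $P(z,\xi)=p(z)Q(z,\xi)$, where $p$ is monic and $Q(w,\cdot)\not\equiv0$ for each zero $w$ of $p$. Let $R,T>0$.
\begin{enumerate}
\item If $K$ lies in a ball of radius $R$ and $T>C_*R\slo(Q)$, then \eqref{eq:system} is $p$-controllable in time $T$.
\item If $K$ contains a ball of radius $R$ and $T<c_*R\slo(Q)$, then \eqref{eq:system} is not $p$-controllable in time $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we may assume that the ball is $B_R$.

(i) Replacing $M_0,M_1,A$ by their congruences with a constant invertible matrix changes $P$ only by a constant factor. So let $M_0=\operatorname{diag}(1_m,0)$. If $m=0$, then $G=0$ gives $U=0$; hence let $m\ge1$. Write $M_1+\iu\mathsf A(\xi)=(N_{ij}(\xi))_{i,j=0,1}$ in the corresponding blocks. By \eqref{eq:picard}, $N_{11}(\xi)$ is invertible for real $\xi$. Put
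\[
\Gamma\coloneqq-N_{00}+N_{01}N_{11}^{-1}N_{10},\qquad Ev\coloneqq(v,-N_{11}^{-1}N_{10}v)\quad(v\in\C^m).
\]
Then $P=\det N_{11}\cdot\det(z-\Gamma)$ and $L(z,\xi)Ev=((z-\Gamma)v,0)$. Thus \eqref{eq:picard} gives
\begin{equation}\label{eq:dissipative}
\Real\langle v,(\nu-\Gamma(\xi))v\rangle\ge c'|E(\xi)v|^2.
\end{equation}
In particular, the multipliers $\e^{t\Gamma(\xi)}$ define a strongly continuous semigroup $\mathcal S$ on $\Lt(\R^d)^m$ with $\|\mathcal S(t)\|\le\e^{\nu t}$.

Let $X$ be the closed subspace of all $v\in\Lt(\R^d)^m$ with $Q(\Gamma(\xi),\xi)^*\hat v(\xi)=0$ almost everywhere. For $v\in X$, each component of $\mathcal S(\cdot)^*v$ is a $\overline Q$-solution. Theorem~\ref{thm:obs}(i) and the bound on $\mathcal S$ yield
\[
\|\mathcal S(T)^*v\|\le C'\|\mathcal S(\cdot)^*v\|_{\Lt((0,T)\times(\R^d\setminus B_R))}\qquad(v\in X).
\]
Let $V_0$ consist of the first $m$ components of $U_0$, extended by zero. By Douglas' lemma (see \cite[Lemma 4.1]{BS}), there is $g\in\Lt$, vanishing outside $(0,T)\times(\R^d\setminus B_R)$, such that
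\[
V(t)\coloneqq\mathcal S(t)V_0+\int_0^t\mathcal S(t-t')g(t')\dd t'
\]
satisfies $V(T)\perp X$. This means $\hat V(T,\xi)\in\ran Q(\Gamma(\xi),\xi)$ almost everywhere. By the Cayley--Hamilton theorem, $p(\Gamma(\xi))\hat V(T,\xi)=0$.

Define $\hat W\coloneqq E\hat V$ for $t\ge0$, and $W\coloneqq0$ for $t<0$. Then $p(\partial_t)W=0$ for $t>T$. By \eqref{eq:dissipative},
\[
\tfrac12\partial_t|\e^{-\nu t}\hat V|^2+c'|\e^{-\nu t}\hat W|^2\le\e^{-2\nu t}|\hat g||\hat W|\qquad(t>0).
\]
Hence $W\in\Lt_\nu([0,\infty),\Lt(\R^d)^n)$, and $L(\partial_t,D)W=(g,0)+\delta_0M_0U_0$ on $\R\times\R^d$.

It remains to return to $\Omega$. Let $U^0$ be the solution of \eqref{eq:system} with $G=0$. Take real functions $\chi\in\Cc(\Omega)$ with $\chi=1$ near $K$ and $\theta\in\Cc(-T,T)$ with $\theta(0)=1$. By \eqref{eq:commutator}, the function $U\coloneqq\chi W+(1-\chi)\theta U^0$ satisfies \eqref{eq:weak} with
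\[
F=\chi\,(g,0)+\mathsf A(\nabla\chi)(W-\theta U^0)+(1-\chi)\theta'M_0U^0.
\]
This $F$ belongs to $\Lt_\nu([0,\infty),\HH)$ and vanishes on $K$. For $t>T$ we have $U=\chi W$. So $G\coloneqq F$ is the required control.

(ii) Choose $\varphi\in\mathrm C^1(\R^d)$, supported in $B_{R/2}$, with $\hat\varphi(\xi)\ge c'(1+|\xi|^2)^{-d-1}$. For instance, multiply the inverse Fourier transform of $(1+|\xi|^2)^{-d-1}$ by $\phi*\phi$, where $\phi\ne0$ is smooth, real, even and supported in $B_{R/4}$. Suppose that \eqref{eq:system} is $p$-controllable in time $T$. Let $U$ be the matrix whose columns are controlled solutions, with the columns of $\varphi1_n$ as initial values.

The $\Lt(\Omega)^{n\times n}$-valued distribution $p(\partial_t)U$ is supported in $[0,T]$. Its Laplace transform $W(z)$ is therefore entire, with $\|W(z)\|\le C'(1+|z|)^n\e^{2T|\Real z|}$. Let $\chi$ be a cut-off for $B_R$. The control does not act on $B_R$, so
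\begin{equation}\label{eq:transformed}
L(z,\xi)\,\widehat{\chi W}(z,\xi)=p(z)\hat\varphi(\xi)M_0+\hat Y(z,\xi),
\end{equation}
where $Y(z)\coloneqq\mathsf A(\nabla\chi)W(z)$ vanishes on $B_{R/2}$.

With $w$ running through the zeros of $p$, counted with multiplicity, define the polynomials
\[
q_0(\xi)\coloneqq\prod_wQ(w,\xi)\not\equiv0,\qquad a(z,\xi)\coloneqq\prod_w\frac{Q(w,\xi)-Q(z,\xi)}{z-w}.
\]
The product $ap$ vanishes at the zeros of $p$ and equals $q_0(\xi)$ at the roots of $Q(\cdot,\xi)$.

Choose $\sigma<\slo(Q)$ with $T<c_*R\sigma$ and apply Lemma~\ref{lem:cluster} with $\widetilde Q=P$. For $\xi\in B_r(\xi_*)$, we multiply \eqref{eq:transformed} by $aL^{-1}$, take the trace and integrate over $\gamma$. The left-hand side is then entire in $z$, and $\tr(L^{-1}M_0)=\partial_zP/P$. Hence
\[
kq_0(\xi)\hat\varphi(\xi)=-\frac1{2\pi\iu}\oint_\gamma a(z,\xi)\tr\bigl(L(z,\xi)^{-1}\hat Y(z,\xi)\bigr)\dd z.
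\]
Multiply this by $\psi\overline{q_0}$ and integrate over $\xi$. By Lemma~\ref{lem:cluster}(i) and the choice of $\varphi$, the left-hand side becomes at least $\rho^{-C'}$. For $z\in\gamma$, the entries of $\overline{q_0}aL^{-1}$ are holomorphic near $\mathcal B$ and bounded there by $\rho^{C'}$, by Cramer's rule. As $Y(z)$ vanishes on $B_{R/2}$, Parseval's identity and Lemma~\ref{lem:cluster}(iii) bound the right-hand side by $\rho^{C'}\e^{6\rho T-c\sigma\rho R}$. If $c_*$ is small, this is a contradiction for large $\rho$.
\end{proof}

Let $T_{\min}\in[0,\infty]$ be the infimum of all times in which \eqref{eq:system} is null-controllable.

\begin{corollary}\label{cor:main}
If $K$ contains a ball of radius $R_1>0$ and lies in a ball of radius $R_2$, then \eqref{eq:main} holds. In particular, \eqref{eq:system} is null-controllable in some time if and only if $\slo(P)<\infty$, and in every time if and only if $\slo(P)=0$. Neither property depends on $\Omega$, on the skew-selfadjoint realisation $A$, or on the compact set $K$ with non-empty interior.
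\end{corollary}

\begin{proof}
Take $p=1$ in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Group Velocities and Drifts}

Let $Q$ be a Petrowsky polynomial of degree at most $n$ which depends on $z$. Let $Q_0$ be its square-free part and $\Delta(\zeta)\not\equiv0$ the resultant of $Q_0$ and $\partial_zQ_0$ with respect to $z$. Where $\Delta\neq0$, the distinct roots $z_j(\zeta)$ are locally holomorphic. We put
\[
v_\infty(Q)\coloneqq\liminf_{\xi\in\R^d,\ \Delta(\xi)\ne0,\ |\xi|\to\infty}\ \min_j|\nabla z_j(\xi)|.
\]

\begin{lemma}\label{lem:group}
We have $\slo(Q)\le C/v_\infty(Q)$.
\end{lemma}

\begin{proof}
Let $0<\sigma<\slo(Q)$ and apply Lemma~\ref{lem:cluster} with $\widetilde Q=Q$. Let $\xi'$ maximise $|\xi_1\Delta(\xi)|$ on $B_r(\xi_*)$. Then $\zeta_1\Delta(\zeta)\neq0$ on the complex ball of radius $cr$ about $\xi'$; in particular, $|\xi'|\ge cr$. On this ball, there is a holomorphic root $z_j$ staying inside $\gamma$. Cauchy's estimate gives $|\nabla z_j(\xi')|\le C\rho/r\le C/\sigma$. Now let $\rho\to\infty$.
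\end{proof}

The reverse inequality fails: for $d\ge2$, the polynomial $z+\xi_1^2$ has $v_\infty=0$ and slowness $0$.

\begin{corollary}\label{cor:drift}
Let $\Omega=\R^d$. There is a non-zero polynomial $f$, depending only on $P$, with the following property. If $v\in\R^d$ and $f(v)\ne0$, then
\[
\bigl((\partial_t+v\cdot\nabla)M_0+M_1+A\bigr)U=\1_{\R^d\setminus K}G
\]
is null-controllable in finite time for every compact set $K$.
\end{corollary}

\begin{proof}
This is \eqref{eq:system} with the Hermitian matrices $A_j+v_jM_0$ and the maximal realisation. Its determinant is $P_v(z,\xi)=P(z+\iu v\cdot\xi,\xi)$. If $P$ does not depend on $z$, then $\slo(P_v)=0$. Otherwise, the roots of $P_v$ are $z_j(\xi)-\iu v\cdot\xi$, where $z_j$ are the roots of $P$. By Lemma~\ref{lem:group}, $\slo(P_v)=\infty$ forces $\iu v$ to be a limit of gradients $\nabla z_j(\xi)$ along a sequence with $|\xi|\to\infty$.

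By implicit differentiation, $\nabla z_j$ is a rational function of $(z_j,\zeta)$. So the set of all pairs $(\zeta,\nabla z_j(\zeta))$ with $\Delta(\zeta)\neq0$ is constructible of complex dimension $d$. Its Zariski closure in $\mathbb P^d\times\C^d$ has no component at infinity, so its part at infinity has dimension at most $d-1$. The projection of this part to $\C^d$ contains all the limits above and lies in an algebraic hypersurface. Theorem~\ref{thm:main}(i) finishes the proof.
\end{proof}

\begin{example}
We first test the criterion on the three systems of \cite[Example 2.3]{BS}, with constant coefficients.
\begin{itemize}
\item \emph{Heat Equation.} Up to a constant factor, $P=z+\langle\xi,a\xi\rangle$ with $\Real a>0$. Thus $\Sigma(\lambda,\rho)\subseteq B_{C'\sqrt\rho}$ and $\slo(P)=0$. We recover null-controllability in every time.
\item \emph{Wave Equation and Maxwell's Equations.} Consider arbitrary anisotropic media without conductivity. Then $P=z^kQ$ with $k=d-1$ and $k=2$, respectively. For $k\ge1$, the static modes give $\slo(P)=\infty$. The roots of $Q$ are positively homogeneous of degree one, with modulus comparable to $|\xi|$. Euler's identity and Lemma~\ref{lem:group} give $\slo(Q)<\infty$, and $\Sigma(0,\rho)\supseteq B_{c'\rho}$ gives $\slo(Q)>0$. Here $\Gamma(\xi)$ is skew-Hermitian, so the solution constructed in Theorem~\ref{thm:main}(i) is stationary after time $T$.
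\end{itemize}
\end{example}

\begin{example}\label{ex:sound}
Let $d\ge2$. Sound in a gas that conducts heat only in the direction $x_1$ is described by
\[
\partial_t\varrho+\operatorname{div}v=0,\quad\partial_tv+\nabla(\varrho+\vartheta)=0,\quad\partial_t\vartheta+\operatorname{div}v+\partial_1q=0,\quad q+\partial_1\vartheta=0,
\]
with density $\varrho$, velocity $v$, temperature $\vartheta$ and heat flux $q$. Here $M_0=\operatorname{diag}(1,1_d,1,0)$, $M_1=1-M_0$, and
\[
P=z^{d-1}Q,\qquad Q=z^2(z+\xi_1^2)+|\xi|^2(2z+\xi_1^2).
\]
For $\xi_1=0$, all roots of $Q$ are undamped. On the surface $|\xi|=\xi_1^2$, they are $|\xi|$ times the roots of $w^3+w^2+2w+1$, so all three are damped at a rate comparable to $|\xi|$. Thus the spectrum does not split into a hyperbolic and a parabolic part.

We claim that $\slo(Q)<\infty$. Let $\rho$ be large, and let $\xi\in\Sigma(\lambda,\rho)$ with $|\xi_1|\ge\rho$ and corresponding root $z$. Then $w\coloneqq z/\xi_1^2$ lies in the strip $|\Real w|\le1/\rho$, and
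\[
|\xi|^2=|z|^2|g(w)|,\qquad g(w)\coloneqq\frac{1+w}{1+2w}.
\]
On this strip, $|g|\le2$ and $|wg'/g|\le1/2$. If $|\lambda|\le2\rho$, we get $|\xi|\le C\rho$. Otherwise $|\xi|\le C|\lambda|$. In that case, let $(\tilde z,\tilde\xi)$ be a second such pair with $\tilde\xi$ on the same ray from the origin. Differentiating $\log|z|+\frac12\log|g(w)|$ along the segment between the two pairs gives
\[
\Bigl|\log\frac{|\xi|}{|\tilde\xi|}\Bigr|\le\frac{5\rho}{|\lambda|}+\frac12\Bigl|\log\frac{|\xi|}{|\tilde\xi|}\Bigr|,
\]
and hence $|\xi-\tilde\xi|\le C\rho$. So each ray meets $\Sigma(\lambda,\rho)\cap\{|\xi_1|\ge\rho\}$ in a set of diameter at most $C\rho$. A ball of radius $r>\rho$ contains a ball of radius $(r-\rho)/2$ in $\{|\xi_1|\ge\rho\}$. It follows that $r_Q(\rho)\le C\rho$.

By Theorem~\ref{thm:main}, the system is $z^{d-1}$-controllable in finite time. The factor $z^{d-1}$ corresponds to the steady solenoidal flows.
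\end{example}

The constants in \eqref{eq:main} are not sharp, and the estimate sees the shape of $K$ only through two radii. This suggests the following question.

\begin{openproblem}
For convex $K$, determine $T_{\min}$ exactly in terms of $P$ and $K$.
\end{openproblem}

\end{document}
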